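# Calibrated Additive Subspace Clustering: Removing Unknown Monotone Distortions under Gaussian Noise by Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the additive subspace model of Yuan & Li [18], every data point is observed through its own unknown nonlinearity. We show that the nonlinearities can be removed in polynomial time when they are strictly monotone and the noise preceding them is Gaussian. Our method, **CASC** (**C**alibrated **A**dditive **S**ubspace **C**lustering), solves one convex program per point and reads only ranks. Suppose that the $n$ clean points in $\mathbb R^p$ have entries bounded by a constant multiple of their noise levels, and that a point is a linear combination of each of two given disjoint sets of other points, with coefficients of $\ell_1$-norm at most $B$ and bounded $\ell_2$-norm. Then its distortion is removed with mean absolute error $B/\sqrt p$, up to logarithmic factors. The clean data are otherwise arbitrary, and the rate is minimax optimal up to such factors when both sets have at least $B^4$ points. For Gaussian points on incoherent $d$-dimensional subspaces with affinities at most $c/\log n$, CASC clusters exactly once $d$, $p/d$ and the number of points per dimension exceed a power of $\log(np)$.

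## 1 Introduction

Subspace clustering asks for the partition of a data set into groups that lie near different low-dimensional subspaces. Many of its methods rest on self-expressiveness: a clean point is a linear combination of other points from its subspace [6]. This property is lost when each point is recorded on its own nonlinear scale, as happens with images taken under different tone curves. This paper studies whether the scales can be restored from the distorted data alone.

### 1.1 Problem Setup and Motivation

Let $\boldsymbol x_1,\dots,\boldsymbol x_n\in\mathbb R^p$ lie in a union of unknown subspaces. Yuan & Li [18] proposed the model

$$f_i(\boldsymbol y_i)=\boldsymbol x_i+\boldsymbol e_i,$$

in which $\boldsymbol y_i$ is observed and the unknown function $f_i$ acts entrywise. They noted that the model is unidentifiable for unrestricted $f_i$. Their method, SASC, expands each $f_i$ in a known finite basis and estimates a sparsity pattern, without estimating $f_i$ itself. Its guarantees assume an incoherence condition on the expanded noisy observations, which leaves open which configurations of clean points can be handled.

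We take each $f_i$ to be the inverse of a strictly monotone function $h_i$, with no smoothness requirement. The noise vectors $\boldsymbol e_i\sim N(\boldsymbol 0,\sigma_i^2\boldsymbol I)$ are independent, with unknown $\sigma_i>0$. Replacing $\boldsymbol x_i$ by $\pm\boldsymbol x_i/\sigma_i$ preserves its subspace, so we may write

$$\boldsymbol y_i=h_i(\boldsymbol z_i),\qquad \boldsymbol z_i=\boldsymbol x_i+\boldsymbol\xi_i,\qquad \boldsymbol\xi_i\sim N(\boldsymbol 0,\boldsymbol I),\qquad h_i\text{ strictly increasing}.\tag{1}$$

To *calibrate* point $i$ is to estimate $\boldsymbol z_i$ up to an additive constant, which $h_i$ can always absorb.

Three features make calibration difficult. The clean matrix may have full rank, so low-rank methods do not apply. Each new coordinate brings new unknown entries, so the clean points cannot be estimated consistently when $n$ is fixed. Finally, in a regression of one point on the others, the response and all the regressors are both distorted and noisy.

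### 1.2 Our Contribution

We combine self-expressiveness with Stein's identity to obtain equations that are linear in all the unknown functions. The one nonlinear condition that remains has a convex relaxation, and a maximum principle shows that the relaxation is exact. This leads to three results.

- **Calibration (Theorem 1).** For bounded deterministic data, a point with two disjoint self-representations of $\ell_1$-norm $B$ and bounded $\ell_2$-norm is calibrated with error $\tilde O(B/\sqrt p)$. This holds even for fixed $n$. When the points are well spread in $d$-dimensional subspaces, the error is $\tilde O(\sqrt{d/p})$, whatever the number of subspaces and the angles between them (Corollary 1).
- **Optimality (Theorem 2).** With at least $B^4$ candidate points for each representation, no estimator achieves a worst-case error of smaller order than $\min(1,B/\sqrt p)$.
- **Exact clustering (Theorem 3).** For Gaussian points on incoherent subspaces of at least polylogarithmic dimension, with logarithmic oversampling, CASC tolerates affinity $c/\log n$ and dimension $d=p/\mathrm{polylog}(np)$. Up to logarithms, these are the affinity and dimension allowed by the standard guarantees for undistorted data [9,13].

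### 1.3 Notation and Outline

**Notation.** For $\boldsymbol u,\boldsymbol u'\in\mathbb R^p$ we use the normalized quantities $\langle\boldsymbol u,\boldsymbol u'\rangle=\frac1p\sum_tu_tu'_t$ and $|\boldsymbol u|_q=(\frac1p\sum_t|u_t|^q)^{1/q}$. The usual norms are $\|\cdot\|_q$, and $\mathrm{cov}(\boldsymbol u,\boldsymbol u')$ is the normalized inner product after centering. The loss is

$$\mathrm{err}(\boldsymbol u,\boldsymbol u')=\min_{c\in\mathbb R}|\boldsymbol u-\boldsymbol u'-c\boldsymbol 1|_1 .$$

The rank of $y_{it}$ among the entries of $\boldsymbol y_i$ is $r_{it}\in\{1,\dots,p\}$. For a function or a sequence, TV is its total variation and $\|f\|_{BV}=\sup|f|+\mathrm{TV}(f)$. This norm is submultiplicative. The standard normal density and distribution function are $\varphi$ and $\Phi$. The letters $C,c$ in bounds denote absolute positive constants, and $\tilde O$ hides powers of $\log(np)$. We assume $p\ge20$.

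**Outline.** Related work is discussed in §2. The method and its guarantees are in §3, and §4 shows by example what the assumptions do. We conclude in §5. The proofs are in the appendices.

## 2 Prior Work

For undistorted data with Gaussian noise, Soltanolkotabi *et al.* [13] analyzed sparse subspace clustering and Heckel & Bölcskei [9] analyzed thresholding of inner products. Both treat random points on fixed subspaces with affinity of order $1/\log n$. The last step of our algorithm is a variant of the method of [9].

The transpose of (1) is a noisy post-nonlinear mixture [15]. The closest result there is due to Lyu & Fu [12], who showed that linear dependence among the channels identifies the nonlinearities. They assume no noise, a generic mixing matrix, and sources that vary over an open set. Their finite-sample bound concerns global minimizers of a nonconvex criterion. In econometrics, Freyberger [7] identified unknown monotone transformations of a factor model from a fixed number of measurements. He allows unknown noise laws, imposes distributional conditions on the latent variables, and estimates by sieve maximum likelihood.

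Other work restricts the signal or the link. Gaussian copula models [11,20] assume Gaussian marginals, which determine the transformations directly. Zhang *et al.* [19] treat finite Gaussian mixtures by an alternating method that needs a suitable initialization. Ganti *et al.* [8] use one link for all entries of a low-rank matrix. Chen *et al.* [5] use a known link and let both dimensions grow. We know of no earlier polynomial-time calibration guarantee for deterministic self-expressive data.

Several of our ingredients are classical. These are Stein's identity [14], the use of two disjoint spanning sets in factor analysis [1], moment equations free of incidental parameters [3], and the sup-norm constraints of the Dantzig selector [4]. The lower bound uses the $\chi^2$ mixture method, as in [2]. What is new is the convex relaxation of §3.1 and the proof that it is exact and stable.

## 3 Calibrated Additive Subspace Clustering (CASC)

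We derive the relaxation in §3.1, turn it into an algorithm in §3.2, and state the guarantees in §3.3.

### 3.1 A Noise-Corrected Self-Expressive Model

**Definition 1 (Two-sided self-expressiveness).** *Let $A,A'$ be disjoint nonempty sets of indices not containing $i$, and let $B,D\ge1$. Point $i$ is $(B,D)$-self-expressive over $(A,A')$ if*

$$\boldsymbol x_i=\sum_{j\in A}\theta_j\boldsymbol x_j=\sum_{j\in A'}\theta'_j\boldsymbol x_j,\qquad \|\boldsymbol\theta\|_1,\|\boldsymbol\theta'\|_1\le B,\qquad\|\boldsymbol\theta\|_2,\|\boldsymbol\theta'\|_2\le D .$$

The sets may contain any number of points from other subspaces, and the coefficients are unknown. Fix $i$, drop it from the notation, and put

$$\boldsymbol L=\sum_{j\in A}\theta_j\boldsymbol z_j,\qquad \boldsymbol L'=\sum_{j\in A'}\theta'_j\boldsymbol z_j .$$

Then $\boldsymbol z,\boldsymbol L,\boldsymbol L'$ are three independent noisy copies of $\boldsymbol x$. Call $\boldsymbol b\in\mathbb R^p$ an *instrument* if it depends only on the points in $A'$. By Stein's identity, the equations

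$$\frac1p\sum_t\mathbb E\Big[\big\{(\gamma(z_t)-G_t)\,\psi(z_t)-\omega(z_t)\,\psi'(z_t)\big\}\,b_t\Big]=0\tag{2}$$

hold for all test functions $\psi$ and instruments $\boldsymbol b$ when $\gamma(z)=z$, $\omega=1$ and $\boldsymbol G=\boldsymbol L$. We now regard $\gamma$, $\omega$ and $\boldsymbol G$ as unknown, with $\boldsymbol G$ an additive function of the points in $A$. The equations are linear in these unknowns. The true solution also satisfies $\gamma'\omega=1$, which we relax to the convex condition

$$\omega>0,\qquad\gamma'\omega\ge1.\tag{3}$$

Under an increasing change of the variable $z$, both (2) and (3) keep their form, with $\omega$ multiplied by the Jacobian. They can therefore be imposed on the observable ranks.

**Remark 1.** A formal calculation explains why the relaxation loses nothing; Appendix A gives the rigorous version. Let $\rho$ be the average density of the $z_t$, and let $\mathcal L\eta=(\rho\eta')'/\rho$. The instruments $\boldsymbol 1$ and $\boldsymbol L'$ let us test (2) against $(z-x_t)\eta(z)-\eta'(z)$ for any $\eta$. This function has mean zero in each coordinate $t$, so $\boldsymbol G$ drops out. What remains is $\gamma'=\omega-\mathcal L\omega$. Condition (3) gives $\gamma'\ge2-\omega$, and hence $(2-\mathcal L)(\omega-1)\ge0$. The maximum principle yields $\omega\ge1$. Thus the true $\omega$ is the pointwise smallest feasible one, and we can find it by minimizing any positively weighted average of $\omega$.

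### 3.2 Parameter Estimation and Clustering

Let $R$ bound the entries $|x_{jt}|$, and set $M=R+10\sqrt{\log(np)}$. We place the ranks on the scale

$$v(u)=\log\frac{pu+1}{p(1-u)+1},\qquad v_r=v(r/p).$$

For a sequence $\psi_0,\dots,\psi_p$ write $\dot\psi_r=(\psi_r-\psi_{r-1})/(v_r-v_{r-1})$. Let $\mathcal T$ consist of the constant $1$ and the hinges $u\mapsto(v(u)-v_k)_+$ for $0\le k<p$. We view these as sequences by evaluating them at $u=r/p$. For a set $A$ of points, let

$$\mathcal F_A=\big\{(\mathbb 1\{r_{jt}>k\})_{t=1}^p:\ j\in A,\ 0\le k<p\big\}.$$

This set contains $\boldsymbol 1$. The unknowns are $g_0,\dots,g_p$, $w_1,\dots,w_p$ and $\boldsymbol G\in\mathbb R^p$. The sample version of (2) is

$$\mathcal S(\psi,\boldsymbol b)=\frac1p\sum_t\big\{(g_{r_t}-G_t)\psi_{r_t}-w_{r_t}\dot\psi_{r_t}\big\}b_t .$$

With $\lambda=C_0DM^4/\sqrt p$ for a sufficiently large absolute constant $C_0$, we solve

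$$
\begin{aligned}
\min\ \frac1p\sum_{r=1}^pw_r\quad\text{subject to}\quad
&w_r\ge0,\quad \dot g_r\ge0,\quad w_r\dot g_r\ge1\qquad(1\le r\le p),\\
&|\mathcal S(\psi,\boldsymbol b)|\le\lambda\qquad(\psi\in\mathcal T,\ \boldsymbol b\in\mathcal F_{A'}),\\
&\boldsymbol G\in4MB\cdot\mathrm{conv}(\pm\mathcal F_A),\\
&\max_r|g_r|\le2M,\quad\|w\|_{BV}\le M^4 .
\end{aligned}\tag{4}
$$

This is a second-order cone program with $O(np)$ variables and $O(np^2)$ constraints. By a *solution* we mean any feasible point whose value is within $1/p$ of the optimum. Algorithm 1 summarizes the method.

---

**Algorithm 1.** Calibrated Additive Subspace Clustering (CASC)

**Input:** the points $\boldsymbol y_1,\dots,\boldsymbol y_n$, the bounds $R,B,D$ and, for Step 4, the subspace dimension $d$.

1. For each $i$, divide the other indices into $A$ and $A'$ by independent fair coins.
2. For each $i$, solve (4). Call the resulting sequence $g^i$ and set $\hat z_{it}=g^i_{r_{it}}$.
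3. Set $\tilde z_{it}=\frac12(g^i_{r_{it}}-g^i_{p+1-r_{it}})$ and $\hat s_i=(|\tilde{\boldsymbol z}_i|_2^2-1)_+^{1/2}$.
4. Link $i\ne j$ when $|\langle\tilde{\boldsymbol z}_i,\tilde{\boldsymbol z}_j\rangle|\ge\hat s_i\hat s_j/(5\sqrt d)$.

**Output:** the calibrated points $\hat{\boldsymbol z}_i$ and the connected components of the graph.

---

Steps 1 and 2 can precede any linear clustering method. Steps 3 and 4 are designed for points distributed symmetrically about the origin.

### 3.3 Theoretical Analysis

Ranks cannot measure the width of a gap that contains no entries. The following quantity controls such gaps.

**Definition 2 (Overlap).** *Let $F_i(z)=\frac1p\sum_t\Phi(z-x_{it})$ and $\rho_i=F_i'$. The overlap $\kappa_i(\alpha)$ is the largest $\kappa\le1$ such that $\rho_i\ge\kappa\min(F_i,1-F_i)$ wherever $\alpha\le F_i\le1-\alpha$.*

**A Deterministic Analysis.** We first take the clean points to be fixed, so that only the noise is random.

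**Theorem 1.** *Assume (1) with $|x_{jt}|\le R$ for all $j,t$, and let point $i$ be $(B,D)$-self-expressive over $(A,A')$. With probability at least $1-(np)^{-3}$, program (4) is feasible, and every solution gives a vector $\hat z_{it}=g_{r_{it}}$ with*

$$\mathrm{err}(\hat{\boldsymbol z}_i,\boldsymbol z_i)\le\Big(\frac M{\kappa_i(\alpha)}\Big)^{C}\Big(\frac{BD}{\sqrt p}+\alpha\Big)\qquad\text{for all }\alpha\in[1/p,\,1/10].$$

*Moreover, $\kappa_i(\alpha)\ge\varphi(R)$ always holds. For constant $R$ and $D$ the error is therefore $\tilde O(B/\sqrt p)$.*

The proof is in Appendix A.

**Remark 2.** The rate is parametric although the distortions are not even assumed continuous. Three nonzero points on a line already satisfy Definition 1 for some $B,D$. The program does not use $\alpha$ or $\kappa_i$. The bound is polynomial in the signal-to-noise ratio $R$ whenever $1/\kappa_i(\alpha)$ is.

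For well-spread data, the random division in Step 1 supplies the two representations. Let the columns of $\boldsymbol X_k$ be the $n_k$ clean points of cluster $k$.

**Corollary 1.** *Assume (1) with $|x_{jt}|\le R$, and let $\nu\ge1$. Suppose that every $\boldsymbol X_k$ has rank at most $d$, that its columns satisfy $\boldsymbol x_j^\top(\boldsymbol X_k\boldsymbol X_k^\top)^+\boldsymbol x_j\le\nu d/n_k$, and that $n_k\ge C\nu d\log(np)$. Run Steps 1 and 2 with $B=\sqrt{5\nu d}$ and $D=1$. With probability at least $1-(np)^{-1}$, for all $i,j$,*

$$\mathrm{err}(\hat{\boldsymbol z}_i,\boldsymbol z_i)+\big|\mathrm{cov}(\hat{\boldsymbol z}_i,\hat{\boldsymbol z}_j)-\mathbb 1\{i=j\}-\mathrm{cov}(\boldsymbol x_i,\boldsymbol x_j)\big|\le(Me^{R^2})^C\sqrt{\nu d/p}.$$

Thus we recover the Gram matrix of the centered clean points, which determines those points up to a common orthogonal transformation. The next result shows that the factor $B$ in Theorem 1 is unavoidable.

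**Theorem 2.** *Let $p\ge C$, let $B\ge1$ be an integer, and let $A,A'\subseteq\{2,\dots,n\}$ be disjoint sets of at least $B^4$ indices each. For every estimator $\hat{\boldsymbol z}_1$ there is an instance of (1) with $R=1$, in which point $1$ is $(B,1)$-self-expressive over $(A,A')$ and*

$$\mathbb P\Big\{\mathrm{err}(\hat{\boldsymbol z}_1,\boldsymbol z_1)\ge c\min\big(1,B/\sqrt p\big)\Big\}\ge\frac13 .$$

Corollary 1 and Theorem 2 are proved in Appendix B.

**A Statistical Analysis.** We now fix the subspaces and draw the points at random. Let $\boldsymbol U_1,\dots,\boldsymbol U_K\in\mathbb R^{p\times d}$ be orthonormal bases whose rows have squared Euclidean norm at most $\mu d/p$. Each of the $n_k$ points in cluster $k$ is

$$\boldsymbol x_i=s_i\sqrt{p/d}\;\boldsymbol U_k\boldsymbol a_i,\qquad\boldsymbol a_i\sim N(\boldsymbol 0,\boldsymbol I_d).\tag{5}$$

The $\boldsymbol a_i$ are independent of each other and of the noise. The signal-to-noise ratios $s_i\in[1/\bar s,\bar s]$ are fixed and unknown.

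**Theorem 3.** *Assume (1) and (5), and put $\Lambda=\mu\bar s\log(np)$. Suppose that*

$$\Lambda^C\le d\le p/\Lambda^{C},\qquad\min_kn_k\ge Cd\log(np),\qquad\max_{k\ne l}\frac{\|\boldsymbol U_k^\top\boldsymbol U_l\|_F}{\sqrt d}\le\frac c{\log n}.$$

*Run Algorithm 1 with $R=10\bar s\sqrt{\mu\log(np)}$, $B=\sqrt{20d}$ and $D=1$. With probability at least $1-1/n$, the connected components are exactly the $K$ clusters, simultaneously for all choices of the distortions.*

The proof is in Appendix C.

**Remark 3.** The number $K$ need not be known. The subspaces may intersect, and $Kd$ may exceed $p$. The conclusion is stronger than the subspace detection property studied in [18], which permits a cluster to split into several components. Compared with [13], we additionally require incoherent subspaces of a common known dimension, a lower bound on that dimension, and logarithmic oversampling.

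## 4 Examples

Each of the following examples removes one assumption of Theorem 1.

**No noise.** Three copies of $\boldsymbol x$ and three copies of its entrywise cube have the same ranks. Calibration of arbitrary data is then impossible.

**Unknown noise law.** Suppose all clean entries are integers, and let $T(z)=z+0.1\sin(2\pi z)$. This map is increasing, and $T(x+e)=x+T(e)$ for integer $x$. A change of distortion is therefore indistinguishable from a change of noise law.

**One representation.** Take $n=2$ and $\boldsymbol x_j=s_j\boldsymbol a$ with $\boldsymbol a\sim N(\boldsymbol 0,\boldsymbol I_p)$. The law of the ranks depends only on $s_1s_2/\sqrt{(1+s_1^2)(1+s_2^2)}$. It does not determine the scale of $\boldsymbol z_1$.

**No overlap.** Take three copies of a point whose entries are $a$ and $-a$ in equal numbers. For $a\ge C\sqrt{\log p}$, the two groups of noisy entries are separated with high probability. The ranks then do not depend on $a$.

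## 5 Conclusions

Under Gaussian noise, two self-representations of a bounded point determine its monotone distortion. A convex program recovers the distortion at a rate that is minimax optimal up to logarithms. In the random model (5), this gives exact clustering with ambient dimension nearly linear in the subspace dimension.

The results are theoretical: we have not optimized the logarithmic factors or tested the program numerically. Extensions to other known noise laws, and to the non-monotone transformations that [18] also permits, remain open.

## A Proof of Theorem 1

We drop the index $i$ and fix $\alpha\in[1/p,1/10]$. Write

$$\kappa=\kappa_i(\alpha),\quad Q=F^{-1},\quad m=\min(F,1-F),\quad\ell=\rho'/\rho,\quad H=(v\circ F)',\quad J=[Q(\alpha),Q(1-\alpha)].$$

Then $\mathcal L\eta=\eta''+\ell\eta'$. The $r$-th *cell* is the interval on which $(r-1)/p<F\le r/p$. Put $\epsilon=BD/\sqrt p+\alpha$. In this appendix, $X\lesssim Y$ means $X\le(M/\kappa)^CY$. This absorbs absolute constants, since $M\ge20$.

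We need five lemmas. The first two collect analytic and probabilistic estimates.

**Lemma 1.**

*(a) On $[-M,M]$ we have $|\ell|\le2M$, $|\ell'|\le M^2$ and $\rho\le2Mm$. Also $|Q(u)|\le M-1$ for $1/p\le u\le1-1/p$.*

*(b) We have $0<H\le4M$ and $\mathrm{TV}(H)\le7M^3$. On $J$ we have $H\ge\kappa/2$.*

*(c) We have $\kappa\ge\varphi(R)$.*

*Proof.* (a) Give $x_t$ a weight proportional to $\varphi(z-x_t)$. Then $\ell(z)+z$ and $\ell'(z)+1$ are the weighted mean and variance of the $x_t$, which gives the first two bounds. The third follows by averaging the Mills ratio bound $\varphi(s)\le(1+|s|)\Phi(\pm s)$. The last follows from $\Phi(1+R-M)\le1/p$.

(b) We have $v'(u)=(u+1/p)^{-1}+(1-u+1/p)^{-1}$ and $|v''|\le(v')^2$. Hence $H\le2\rho/m\le4M$ on $[-M,M]$, and $H\le2p\varphi(M-R)\le1$ elsewhere. Next, $|H'|\le H^2+v'(F)|\rho'|$ and $\int H=2\log(p+1)\le M^2$. So

$$\mathrm{TV}(H)\le4M^3+2M^3+4p\varphi(M-R)\le7M^3 .$$

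On $J$ we have $m\ge1/p$, and so $H\ge\rho/(2m)\ge\kappa/2$.

(c) The ratio $\varphi/\Phi$ is decreasing. For $z\ge0$ this gives $\varphi(x_t-z)\ge\varphi(R)\Phi(x_t-z)$, and averaging gives $\rho\ge\varphi(R)(1-F)$. The case $z\le0$ is symmetric. ∎

Let $\hat F$ be the empirical distribution function of $z_1,\dots,z_p$, and put $\delta=M/\sqrt p$.

**Lemma 2.** *With probability at least $1-(np)^{-3}$, no point has tied entries and the following hold.*

*(a) $|z_{jt}|\le M$ and $|L_t|,|L'_t|\le DM$ for all $j,t$.*

*(b) $\sup|\hat F-F|\le\delta$. In particular, $|F(z_t)-r_t/p|\le\delta$.*

*(c) For all $\psi\in\mathcal T$ and $\boldsymbol b\in\mathcal F_{A'}$,*

$$\Big|\frac1p\sum_t\big\{(z_t-L_t)\psi(F(z_t))-(\psi\circ F)'(z_t)\big\}b_t\Big|\le CDM^3/\sqrt p .$$

*(d) For all $f$ of bounded variation, all $\boldsymbol b\in\mathcal F_A$, and $(\boldsymbol o,\bar{\boldsymbol o})\in\{(\boldsymbol 1,\boldsymbol 1),(\boldsymbol L',\boldsymbol x)\}$,*

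$$\Big|\frac1p\sum_tb_t\Big\{o_tf(z_t)-\bar o_t\int f(z)\varphi(z-x_t)\,dz\Big\}\Big|\le CDM^2\|f\|_{BV}/\sqrt p .$$

*Proof.* We take a union bound over at most $(np)^3$ sub-Gaussian tail events [17], each of probability at most $2e^{-(M-R)^2/2}=2(np)^{-50}$.

Part (a) holds because $L_t-x_t$ and $L'_t-x_t$ are centered normal variables of variance at most $D^2$. For (b), apply Hoeffding's inequality at the points $Q(k/p)$ and use monotonicity between them.

For (c), condition on the points in $A'$. The summands are then independent, have sub-Gaussian norm at most $CDM^2$, and have mean zero by Stein's identity.

For (d), condition on the points in $A$ and first take $f=\mathbb 1\{z>Q(k/p)\}$ with $0\le k<p$. The summands are independent and centered, with sub-Gaussian norm at most $CDM$. By (a) and (b), moving the threshold within a cell changes the average by at most $CDM\delta$. So the bound holds for the indicators of all upper half-lines and of $\mathbb R$. Every $f$ is a signed mixture of these indicators with total weight at most $\|f\|_{BV}$. ∎

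The rest of the proof takes place on this event, which does not depend on $\alpha$. We repeatedly use the following bound. If $u_t,u'_t\in[0,1]$ lie within $\delta$ of $r_t/p$, then

$$\frac1p\sum_t|f(u_t)-f(u'_t)|\le3\delta\,\mathrm{TV}(f).\tag{6}$$

Indeed, the intervals $[r/p-\delta,r/p+\delta]$ split into at most $3p\delta$ families of non-overlapping intervals.

**Lemma 3.** *Program (4) is feasible, and every solution satisfies $\frac1p\sum_rw_r\le\int H\rho+9M^3/p$.*

*Proof.* Let $\bar Q$ be $Q$ clipped to $[-M,M]$. Take $g^*_r=\bar Q(r/p)$, $w^*_r=1/\dot g^*_r$ and $\boldsymbol G^*=\boldsymbol L$.

For $1<r<p$, the mean value theorem shows that $w^*_r$ is a value of $H$ on the $r$-th cell. Also $w^*_1,w^*_p\le1$, by Lemma 1(a) and $v_1-v_0=v_p-v_{p-1}\le1$. Therefore

$$\|w^*\|_{BV}\le8M^3,\qquad\frac1p\sum_rw^*_r\le\int H\rho+\frac{8M^3}p .$$

Writing $\boldsymbol z_j$ as its smallest entry plus its successive increments shows that $\boldsymbol z_j\in3M\,\mathrm{conv}(\pm\mathcal F_{\{j\}})$. Hence

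$$\boldsymbol L\in3MB\,\mathrm{conv}(\pm\mathcal F_A),\qquad\boldsymbol L'\in3MB\,\mathrm{conv}(\pm\mathcal F_{A'}).\tag{7}$$

Since $z_t=\bar Q(F(z_t))$, inequality (6) gives

$$\frac1p\sum_t|g^*_{r_t}-z_t|\le6M\delta,\qquad\frac1p\sum_t|w^*_{r_t}-H(z_t)|\le22M^3\delta.\tag{8}$$

Each $\psi\in\mathcal T$ has supremum and variation at most $M^2$. For the $k$-th hinge, $\dot\psi_r=\mathbb 1\{r>k\}$ and $(\psi\circ F)'=H\,\mathbb 1\{F>k/p\}$. By (6) and (8), $\mathcal S(\psi,\boldsymbol b)$ differs from the average in Lemma 2(c) by at most $CDM^3\delta$. So $|\mathcal S(\psi,\boldsymbol b)|\le\lambda/2$ when $C_0$ is large enough. ∎

After adding $1/p$ to each $w_r^*$, all the inequalities in (4) hold with inverse-polynomial margins. The ellipsoid method therefore finds a solution in polynomial time.

Now fix any solution $(g,w,\boldsymbol G)$. On the $r$-th cell define

$$\gamma=g_{r-1}+\dot g_r\,(v\circ F-v_{r-1}),\qquad W=w_r,\qquad\omega=W/H .$$

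The function $\gamma$ is increasing and Lipschitz, with $|\gamma|\le2M$ and $\gamma(Q(r/p))=g_r$ for $0<r<p$. Almost everywhere $\gamma'\omega=\dot g_rw_r\ge1$. Put

$$s=\gamma'+\omega-2,\qquad q=\omega-1 .$$

Then $s\ge0$ by the arithmetic–geometric mean inequality, and $|q|\lesssim1$ on $J$.

**Lemma 4.** *Let $\eta\in C^1(\mathbb R)$ vanish outside $J$, and let $\eta'$ be the integral of a function $\eta''$ of bounded variation that also vanishes outside $J$. With $N(\eta)=\|\eta\|_{BV}+\|\eta'\|_{BV}+\|\eta''\|_{BV}$,*

$$\Big|\int\big\{s\eta-q\,(2\eta-\mathcal L\eta)\big\}\rho\Big|\lesssim\epsilon N(\eta).$$

*Proof.* Write $N=N(\eta)$ and $\zeta(z)=z\eta(z)-\eta'(z)$. For $f\in\{\zeta,\eta\}$ put $\psi^f_r=f(Q(r/p))$, with $\psi_0^f=\psi_p^f=0$. Then $\dot\psi^f_r$ is the $H$-weighted average of $f'/H$ over the $r$-th cell. By Lemma 1, $\|f'/H\|_{BV}\lesssim N$.

The sequence $\psi^f$ is a combination of the hinges whose coefficients are $\dot\psi_1^f$ and the successive differences of $\dot\psi^f$. These coefficients have $\ell_1$-norm at most $\|f'/H\|_{BV}$. The constraints in (4), together with (7), therefore give

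$$|\mathcal S(\psi^\zeta,\boldsymbol 1)-\mathcal S(\psi^\eta,\boldsymbol L')|\lesssim B\lambda N\lesssim\epsilon N .$$

In this expression, replace $g_{r_t}$, $w_{r_t}$, $\psi^f_{r_t}$ and $\dot\psi^f_{r_t}$ by the values of $\gamma$, $W$, $f$ and $f'/H$ at $z_t$. Since $|G_t|\le4MB$ and $|L'_t|\le DM$, inequality (6) shows that the change is $\lesssim BD\delta N\lesssim\epsilon N$. The new expression is

$$\frac1p\sum_t\big\{(\gamma-G_t)(\zeta-L'_t\eta)-\omega(\zeta'-L'_t\eta')\big\}(z_t).$$

Expand $\boldsymbol G$ in $\mathcal F_A$, and apply Lemma 2(d) to the four functions $\gamma\zeta-\omega\zeta'$, $\gamma\eta-\omega\eta'$, $\zeta$ and $\eta$. That bound is uniform, so these functions and $\boldsymbol G$ may depend on the data. At a further cost $\lesssim\epsilon N$, we obtain

$$\frac1p\sum_t\int\big\{(\gamma-G_t)(\zeta-x_t\eta)-\omega(\zeta'-x_t\eta')\big\}(z)\,\varphi(z-x_t)\,dz .\tag{9}$$

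Direct differentiation gives

$$(\zeta-x_t\eta)\,\varphi(z-x_t)=-\frac d{dz}\big[\eta(z)\varphi(z-x_t)\big],\qquad\frac1p\sum_t(\zeta'-x_t\eta')\,\varphi(z-x_t)=(\eta-\mathcal L\eta)\rho .$$

By the first identity, the term containing $G_t$ integrates to zero for each $t$. Integrating by parts in the term containing $\gamma$, we find that (9) equals $\int\{(\gamma'-\omega)\eta+\omega\mathcal L\eta\}\rho$. The lemma follows from $\gamma'-\omega=s-2q$ and $\int(\mathcal L\eta)\rho=0$. ∎

**Lemma 5.** *Let $J_1=[Q(3\alpha),Q(1-3\alpha)]$. Then $\int_{J_1}s\rho\lesssim\epsilon$. Moreover, $|\int_Jqf\rho|\lesssim\epsilon\|f\|_{BV}$ for every $f$ of bounded variation on $J$.*

*Proof.* Let $\eta_f$ solve the regular Sturm–Liouville problem

$$2\eta_f-\mathcal L\eta_f=f\ \text{ on }J,\qquad\eta_f'=0\ \text{ at both endpoints}.$$

The maximum principle gives $\inf f\le2\eta_f\le\sup f$. Integrating $(\rho\eta_f')'=(2\eta_f-f)\rho$ from either endpoint gives

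$$|\eta_f'|\le2\sup|f|\cdot m/\rho\le2\sup|f|/\kappa .$$

Also $\eta_f''=2\eta_f-f-\ell\eta_f'$, and $J$ has length at most $2M$. By Lemma 1(a), the $BV$ norms of $\eta_f,\eta_f',\eta_f''$ on $J$ are all $\lesssim\|f\|_{BV}$.

Since $\rho\le2Mm$, each component of $J\setminus J_1$ has length at least $(\log3)/(2M)$. So there is a smooth $\chi$ with $\mathbb 1_{J_1}\le\chi\le\mathbb 1_J$ whose first three derivatives are $\lesssim1$ in absolute value. Apply Lemma 4 to $\chi\eta_f$. The function $(2-\mathcal L)(\chi\eta_f)$ equals $f$ on $J_1$. On $J\setminus J_1$, which has $\rho$-mass $4\alpha$, its absolute value is $\lesssim\|f\|_{BV}$. Hence

$$\Big|\int s\chi\eta_f\,\rho-\int_Jqf\rho\Big|\lesssim\epsilon\|f\|_{BV}.\tag{10}$$

Take $f=H$. Then $\eta_H\ge\kappa/4$. Since $\int W\rho=\frac1p\sum_rw_r$, Lemma 3 gives

$$\int_JqH\rho=\int_J(W-H)\rho\le\int W\rho-\int H\rho+8M\alpha\lesssim\epsilon .$$

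As $s\ge0$, inequality (10) now yields $\int s\chi\rho\lesssim\epsilon$. This proves the first claim. Substituting it into (10) for general $f$ proves the second. ∎

*Proof (of Theorem 1).* Let $z_0=Q(1/2)$ and $c_0=\gamma(z_0)-z_0$. For $z\in J_1$, let $f$ equal $1/\rho$ between $z_0$ and $z$, and $0$ elsewhere. On that interval $\rho\ge\kappa m(z)$ and $|(1/\rho)'|\le2M/\rho$. So $\|f\|_{BV}\lesssim1/m(z)$. Since $\gamma'-1=s-q$, Lemma 5 gives

$$|\gamma(z)-z-c_0|=\Big|\int(s-q)f\rho\Big|\lesssim\frac\epsilon{m(z)} .$$

Thus $|g_r-g^*_r-c_0|\lesssim\epsilon p/\min(r,p-r)$ when $3\alpha\le r/p\le1-3\alpha$. There are at most $7\alpha p$ other indices $r\ge1$, and for each of them this difference is at most $6M$. Summing the harmonic series gives $\frac1p\sum_{r=1}^p|g_r-g^*_r-c_0|\lesssim\epsilon$. Together with (8), this proves the error bound. The bound on $\kappa$ is Lemma 1(c), and the last assertion follows with $\alpha=1/p$. ∎

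## B Proofs of Corollary 1 and Theorem 2

*Proof (of Corollary 1).* We use the matrix Chernoff inequality [16]. Suppose independent positive semidefinite $d\times d$ matrices have norm at most $a$, and the mean of their sum is at least $b\boldsymbol I$. Then the sum is at least $(b/2)\boldsymbol I$, except with probability $de^{-b/(8a)}$.

Whiten the cluster containing $i$ within its span. This gives vectors $\boldsymbol u_j$ with the same linear relations, such that $\sum_j\boldsymbol u_j\boldsymbol u_j^\top=\boldsymbol I$ and $\|\boldsymbol u_j\|_2^2\le\nu d/n_k\le1/5$. The part of this sum that falls in $A$ has mean $\frac12(\boldsymbol I-\boldsymbol u_i\boldsymbol u_i^\top)\succeq\frac25\boldsymbol I$. It is therefore at least $\frac15\boldsymbol I$, except with probability $(np)^{-4}$. The least-norm representation of $\boldsymbol u_i$ then has

$$\|\boldsymbol\theta\|_2^2\le5\nu d/n_k\le1,\qquad\|\boldsymbol\theta\|_1\le\sqrt{n_k}\,\|\boldsymbol\theta\|_2\le\sqrt{5\nu d}.$$

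The same holds for $A'$. Apply Theorem 1 to every $i$, conditionally on the coins, with $\alpha=1/p$.

All entries of the $\hat{\boldsymbol z}_i$ and $\boldsymbol z_i$ lie in $[-2M,2M]$. So the covariances of the former differ from those of the latter by at most $CM\max_i\mathrm{err}(\hat{\boldsymbol z}_i,\boldsymbol z_i)$. Finally, Gaussian and Bernstein tail bounds give

$$|\mathrm{cov}(\boldsymbol z_i,\boldsymbol z_j)-\mathbb 1\{i=j\}-\mathrm{cov}(\boldsymbol x_i,\boldsymbol x_j)|\le CM^2/\sqrt p$$

for all $i,j$, except with probability $(np)^{-3}$. ∎

*Proof (of Theorem 2).* Put $\varepsilon=\frac1{20}\min(1,B/\sqrt p)$. We compare a null instance with a random alternative.

Under the null, all clean points are zero and all distortions are the identity.

Under the alternative, the entries of $\boldsymbol x_1$ are independent. They equal $\pm1$ with probability $\varepsilon/2$ each, and $0$ otherwise. Let $S$ consist of $B^2$ uniformly chosen indices from each of $A$ and $A'$. Set $\boldsymbol x_j=\boldsymbol x_1/B$ for $j\in S$, and let the remaining points be zero. The coefficients $1/B$ on $S\cap A$ and on $S\cap A'$ show that point $1$ is $(B,1)$-self-expressive. Let $F_\varepsilon$ be the marginal distribution function of $z_{1t}$. Take $h_1=\Phi^{-1}\circ F_\varepsilon$, and let the other distortions be the identity. Then $\boldsymbol y_1\sim N(\boldsymbol 0,\boldsymbol I)$ under both hypotheses.

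Given $S$, the likelihood ratio of one coordinate is

$$\mathbb E\Big[\exp\Big(\frac xB\sum_{j\in S}y_{jt}-x^2\Big)\Big],$$

where $x$ has the conditional law of $x_{1t}$ given $y_{1t}$. For two sets $S,S'$, the null expectation of the product of these ratios is $\mathbb E\,e^{kxx'}$. Here $k=|S\cap S'|/B^2\in[0,2]$, and $x,x'$ are conditionally independent copies given $y_{1t}$. Since $F_\varepsilon'\ge\varphi/2$,

$$\mathbb P(xx'\ne0)=\int\frac{(\varepsilon e^{-1/2}\varphi(z)\cosh z)^2}{F_\varepsilon'(z)}\,dz\le2\varepsilon^2\cosh1\le4\varepsilon^2 .$$

Hence $\mathbb E\,e^{kxx'}\le1+4\varepsilon^2(e^k-1)\le e^{16\varepsilon^2k}$. The $\chi^2$ divergence of the alternative from the null therefore satisfies

$$1+\chi^2\le\mathbb E\,e^{0.04|S\cap S'|}\le\big(1+B^{-2}(e^{0.04}-1)\big)^{2B^2}\le1.09 .$$

The second step bounds each hypergeometric moment generating function by the binomial one [10]. So the total variation distance is at most $0.15$.

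The target is $\boldsymbol y_1$ under the null and $T(\boldsymbol y_1)$ under the alternative, where $T=F_\varepsilon^{-1}\circ\Phi$ is odd. For $y\in[1,2]$, strict concavity of $\Phi$ on $[0,3]$ gives

$$\Phi(y)-F_\varepsilon(y)=\varepsilon\big\{\Phi(y)-\tfrac12\Phi(y-1)-\tfrac12\Phi(y+1)\big\}\ge c_1\varepsilon$$

for an absolute $c_1>0$. As $F_\varepsilon'\le1$, it follows that $T(y)-y\ge c_1\varepsilon$.

For $p\ge C$, with probability at least $0.95$, each of $[1,2]$ and $[-2,-1]$ contains at least $p/10$ entries of $\boldsymbol y_1$. In that case $\mathrm{err}(\boldsymbol y_1,T(\boldsymbol y_1))\ge c_1\varepsilon/5$, so no vector has loss below $c_1\varepsilon/10$ for both targets. The two failure probabilities thus sum to at least $0.8$. One of them exceeds $1/3$. If it is that of the alternative, some realization of the clean points attains it. ∎

## C Proof of Theorem 3

In this appendix, $X\lesssim Y$ means $X\le\Lambda^{C'}Y$, with an absolute constant $C'$ that does not depend on the constant $C$ in the theorem. Put $\tau=d^{-1/2}$ and $\beta=d^{-1/4}+\sqrt{d/p}$, so that $p^{-1/2}\le\tau\beta$. Choosing $C$ large makes $\beta$ smaller than any prescribed power of $1/\Lambda$. "With high probability" means outside an event of probability at most $n^{-2}$.

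The map $\boldsymbol a_i\mapsto\boldsymbol x_i$ is $\bar s\tau$-Lipschitz from $\|\cdot\|_2$ to $|\cdot|_2$. By Gaussian concentration [17], a function $\Psi$ that is $k$-Lipschitz for $|\cdot|_2$ satisfies

$$|\Psi(\boldsymbol x_i)-\mathbb E\Psi(\boldsymbol x_i)|\lesssim k\tau\quad\text{except with probability }(np)^{-10}.\tag{11}$$

Theorem 1 will give calibration error $\lesssim\beta$. The inner products that we threshold have size $\tau$, which can be much smaller than $\beta$. The next lemma closes this gap.

For a sequence $f_1,\dots,f_p$, define its odd part by $f^{\circ}_r=\frac12(f_r-f_{p+1-r})$, and write $f[i]=(f_{r_{it}})_{t=1}^p$.

**Lemma 6.** *With high probability, for all $i\ne j$ and all sequences $f,\tilde f$ of $BV$ norm at most $20M$,*

$$\big|\langle f^\circ[i],\tilde f[j]\rangle\big|\lesssim\tau\,(|f|_1|\tilde f|_1)^{1/8}+p^{-1/2}.$$

*Proof.* First let $f$ be the indicator of $\{r:u<r/p\le u'\}$, where $u,u'$ are multiples of $1/p$. Let $\tilde f$ also be the indicator of an interval. Condition on $\boldsymbol z_j$ and put $\boldsymbol b=\tilde f[j]$.

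For $\boldsymbol x\in\mathbb R^p$, let $Q_{\boldsymbol x}$ be the inverse of $z\mapsto\frac1p\sum_t\Phi(z-x_t)$, and define

$$\Psi_u(\boldsymbol x)=\frac1p\sum_tb_t\,\Phi(Q_{\boldsymbol x}(u)-x_t).$$

The sets $\{t:r_{it}\le pu\}$ and $\{t:z_{it}\le Q_{\boldsymbol x_i}(u)\}$ are nested. Apply Hoeffding's inequality, given $\boldsymbol x_i$, to the size of the second set and to the sum of $b_t$ over it. Except with probability $(np)^{-10}$,

$$\Big|\frac1p\sum_tb_t\mathbb 1\{r_{it}\le pu\}-\Psi_u(\boldsymbol x_i)\Big|\lesssim p^{-1/2}.$$

Up to an error $\lesssim p^{-1/2}$, therefore, $2\langle f^\circ[i],\boldsymbol b\rangle$ equals

$$(\Psi_{u'}-\Psi_u)(\boldsymbol x_i)-(\Psi_{1-u}-\Psi_{1-u'})(\boldsymbol x_i).\tag{12}$$

This has mean zero, because $\Psi_u(-\boldsymbol x)=|\boldsymbol b|_1-\Psi_{1-u}(\boldsymbol x)$ and $\boldsymbol x_i$ has a symmetric law.

We next bound its Lipschitz constant. Put $\pi^u_t=\varphi(Q_{\boldsymbol x}(u)-x_t)$ and $\bar b^u=\langle\boldsymbol b,\boldsymbol\pi^u\rangle/|\boldsymbol\pi^u|_1$, both taken to be zero for $u\in\{0,1\}$. Implicit differentiation shows that the gradient of $\Psi_u$ with respect to $\langle\cdot,\cdot\rangle$ has entries

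$$\nabla^u_t=(\bar b^u-b_t)\pi^u_t .$$

Since $\varphi\le1/2$, we have $|\nabla^u_t|\le1/2$ and $|\nabla^u|_1\le|\boldsymbol b|_1$. The identity $(\bar b^u-\bar b^{u'})|\boldsymbol\pi^{u'}|_1=\langle\bar b^u\boldsymbol 1-\boldsymbol b,\boldsymbol\pi^{u'}-\boldsymbol\pi^u\rangle$, followed by Cauchy–Schwarz, gives

$$|\nabla^{u'}-\nabla^u|_1\le2|\boldsymbol\pi^{u'}-\boldsymbol\pi^u|_1\le\frac2p\sum_t\int_{Q_{\boldsymbol x}(u)}^{Q_{\boldsymbol x}(u')}|z-x_t|\varphi(z-x_t)\,dz\le2\sqrt{u'-u}.$$

Consequently, at every $\boldsymbol x$,

$$|\nabla^{u'}-\nabla^u|_2^2\le2\min(|f|_1^{1/2},|\tilde f|_1)\le2(|f|_1|\tilde f|_1)^{1/4}.$$

The same bound holds for the reflected interval. Apply (11) to (12), and take a union bound over the at most $n^2p^4$ choices of $i$, $j$ and the intervals. This proves the lemma for indicators of intervals.

For general $f$, decompose its positive and negative parts into the components of their level sets. This writes $f=\sum_kc_k\mathbb 1_{I_k}$ with intervals $I_k$, where $\sum_k|c_k|\le\|f\|_{BV}$ and $\sum_k|c_k||\mathbb 1_{I_k}|_1=|f|_1$. Hölder's inequality gives

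$$\sum_k|c_k|\,|\mathbb 1_{I_k}|_1^{1/8}\le\|f\|_{BV}^{7/8}|f|_1^{1/8}.$$

Decompose $\tilde f$ in the same way and use bilinearity. ∎

*Proof (of Theorem 3).*

**Step 1: calibration.** By standard Gaussian estimates [17], the following hold with high probability:

- all $|x_{it}|\le R$;
- all $|\|\boldsymbol a_i\|_2^2/d-1|\lesssim\tau$;
- $\sum_j\boldsymbol a_j\boldsymbol a_j^\top\succeq\frac12n_k\boldsymbol I$ in each cluster.

The leverage condition of Corollary 1 then holds with $\nu=4$. By its proof, with high probability every point is $(\sqrt{20d},1)$-self-expressive over its random division.

Both $F_i(z)$ and $\rho_i(z)$ are $1$-Lipschitz in $\boldsymbol x_i$ and in $z$. Apply (11) on a grid of mesh $\tau$. With high probability,

$$|F_i-\mathbb EF_i|+|\rho_i-\mathbb E\rho_i|\lesssim\tau\quad\text{on }[-M,M],\text{ for all }i.\tag{13}$$

The density $\mathbb E\rho_i$ is a mixture of centered normal densities of variance at most $2\mu\bar s^2$. Since $\varphi(z)\ge\frac12\Phi(-|z|)$,

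$$\mathbb E\rho_i\ge\frac{\min(\mathbb EF_i,1-\mathbb EF_i)}{3\bar s\sqrt\mu}.$$

Take $\alpha=d^{-1/4}$, so that $\tau=\alpha^2$. Then (13) gives $\kappa_i(\alpha)\ge1/(6\bar s\sqrt\mu)$. Apply Theorem 1 conditionally on the clean points and the coins. With high probability, the event of Lemma 2 holds for every $i$, and

$$\mathrm{err}(\hat{\boldsymbol z}_i,\boldsymbol z_i)\lesssim\beta .$$

**Step 2: inner products.** Let $Z^i$ be the increasing rearrangement of $\boldsymbol z_i$, so that $\boldsymbol z_i=Z^i[i]$. Put $\Delta^i=(g^i-Z^i)^\circ$ and $E^i=Z^i-(Z^i)^\circ$. Then

$$\tilde{\boldsymbol z}_i=(g^i)^\circ[i],\qquad\tilde{\boldsymbol z}_i-\boldsymbol z_i=(\Delta^i-E^i)[i].$$

Taking odd parts removes constants, so $|\Delta^i|_1\lesssim\beta$.

The quantity $2|E^i|_1$ is the Wasserstein-1 distance between the empirical laws of $\boldsymbol z_i$ and $-\boldsymbol z_i$. By Lemma 2(b), (13) and the symmetry of $\mathbb E\rho_i$,

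$$2|E^i|_1=\int_{-M}^M|\hat F_i(z)+\hat F_i(-z)-1|\,dz\lesssim\beta .$$

For $i\ne j$ we have

$$\langle\tilde{\boldsymbol z}_i,\tilde{\boldsymbol z}_j\rangle-\langle\boldsymbol z_i,\boldsymbol z_j\rangle=\big\langle(g^i)^\circ[i],(\Delta^j-E^j)[j]\big\rangle+\big\langle\Delta^i[i],Z^j[j]\big\rangle-\big\langle E^i[i],\boldsymbol z_j\big\rangle .$$

By Lemma 6, the first two terms are $\lesssim\tau\beta^{1/8}$ in absolute value. Given $\boldsymbol z_i$, the third is a centered normal variable of variance at most $(\bar s^2/d+1/p)|E^i|_2^2$. Since $|E^i|_2^2\le M|E^i|_1$, with high probability its absolute value is $\lesssim\tau\beta^{1/2}$ for all pairs.

Also, with high probability, $|\langle\boldsymbol z_i,\boldsymbol z_j\rangle-\mathbb 1\{i=j\}-\langle\boldsymbol x_i,\boldsymbol x_j\rangle|\lesssim p^{-1/2}$ for all $i,j$. Since $|\tilde{\boldsymbol z}_i-\boldsymbol z_i|_1\lesssim\beta$, it follows that $|\hat s_i^2-s_i^2|\lesssim\beta$. For $C$ large enough we conclude that

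$$\big|\langle\tilde{\boldsymbol z}_i,\tilde{\boldsymbol z}_j\rangle-\langle\boldsymbol x_i,\boldsymbol x_j\rangle\big|\le0.05\,s_is_j\tau\quad(i\ne j),\qquad0.9\le\hat s_i/s_i\le1.1 .\tag{14}$$

**Step 3: the graph.** For $i$ in cluster $k$ and $j$ in cluster $l$, put $T_{ij}=\boldsymbol a_i^\top\boldsymbol U_k^\top\boldsymbol U_l\boldsymbol a_j/\sqrt d$. Then $\langle\boldsymbol x_i,\boldsymbol x_j\rangle=s_is_j\tau T_{ij}$. By (14), the pair is linked if $|T_{ij}|\ge0.3$ and is not linked if $|T_{ij}|\le0.1$.

If $k\ne l$, then $T_{ij}$ is a Gaussian bilinear form. Its sub-exponential norm is at most an absolute multiple of $\|\boldsymbol U_k^\top\boldsymbol U_l\|_F/\sqrt d\le c/\log n$. For small $c$, with high probability all such pairs have $|T_{ij}|\le0.1$.

If $k=l$, condition on $\boldsymbol a_i$ and $\boldsymbol a_j$, whose norms we may assume are at least $0.9\sqrt d$. Each other point $j'$ of the cluster independently satisfies $|T_{ij'}|,|T_{jj'}|\ge0.3$ with probability at least $1-2\,\mathbb P(|N(0,1)|<1/3)>0.4$. As $n_k\ge Cd\log(np)$, with high probability every pair in a cluster has a common neighbor.

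So each cluster is connected, and no link joins different clusters. We have excluded a bounded number of events of probability at most $n^{-2}$ each. Since $n\ge C$, their total probability is at most $1/n$. All these events depend only on the clean points, the noise and the coins, so the conclusion holds for all distortions at once. ∎

## References

1. Anderson, T.W., Rubin, H.: Statistical inference in factor analysis. In: Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability, vol. 5, pp. 111–150 (1956)
2. Berthet, Q., Rigollet, P.: Optimal detection of sparse principal components in high dimension. The Annals of Statistics 41(4), 1780–1815 (2013)
3. Bonhomme, S.: Functional differencing. Econometrica 80(4), 1337–1385 (2012)
4. Candès, E.J., Tao, T.: The Dantzig selector: Statistical estimation when $p$ is much larger than $n$. The Annals of Statistics 35(6), 2313–2351 (2007)
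5. Chen, M., Fernández-Val, I., Weidner, M.: Nonlinear factor models for network and panel data. arXiv:1412.5647
6. Elhamifar, E., Vidal, R.: Sparse subspace clustering: Algorithm, theory, and applications. IEEE Transactions on Pattern Analysis and Machine Intelligence 35(11), 2765–2781 (2013)
7. Freyberger, J.: Non-parametric panel data models with interactive fixed effects. The Review of Economic Studies 85(3), 1824–1851 (2018)
8. Ganti, R., Balzano, L., Willett, R.: Matrix completion under monotonic single index models. In: Advances in Neural Information Processing Systems (2015)
9. Heckel, R., Bölcskei, H.: Robust subspace clustering via thresholding. IEEE Transactions on Information Theory 61(11), 6320–6342 (2015)
10. Hoeffding, W.: Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association 58(301), 13–30 (1963)
11. Liu, H., Lafferty, J., Wasserman, L.: The nonparanormal: Semiparametric estimation of high dimensional undirected graphs. Journal of Machine Learning Research 10, 2295–2328 (2009)
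12. Lyu, Q., Fu, X.: Provable subspace identification under post-nonlinear mixtures. In: Advances in Neural Information Processing Systems (2022)
13. Soltanolkotabi, M., Elhamifar, E., Candès, E.J.: Robust subspace clustering. The Annals of Statistics 42(2), 669–699 (2014)
14. Stein, C.M.: Estimation of the mean of a multivariate normal distribution. The Annals of Statistics 9(6), 1135–1151 (1981)
15. Taleb, A., Jutten, C.: Source separation in post-nonlinear mixtures. IEEE Transactions on Signal Processing 47(10), 2807–2820 (1999)
16. Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics 12(4), 389–434 (2012)
17. Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)
18. Yuan, X.-T., Li, P.: Sparse additive subspace clustering. In: ECCV 2014, Part III. LNCS, vol. 8691, pp. 644–659. Springer (2014)
19. Zhang, L., Wang, B., Wang, L., Zhou, W., Zou, H.: A latent semiparametric mixture model for robust heterogeneity learning in high dimensions. arXiv:2611.15827 (2026)
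20. Zhao, Y., Udell, M.: Matrix completion with quantified uncertainty through low rank Gaussian copula. In: Advances in Neural Information Processing Systems (2020)
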